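\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lr}{\mathcal{L}_{\mathrm{rms}}}
\newcommand{\Lm}{\mathcal{L}_{\max}}

\begin{document}
\title{Classification from Several Mis-registered Images:\\ Which Interactions Survive Worst-Case Displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A land-cover classifier is often trained on several images of one area, each with its own registration error. We study the resulting loss of accuracy for the best possible algorithm as the images grow. There are two classes, pixels are independent given their labels, and each of the $p$ images is displaced by an unknown permutation of the grid that may depend on the data. For $p\ge3$ planar images with root mean square (RMS) displacement $r$, the minimax loss is of order $\min(pr^2,1)$ on every scene, with constants that depend only on the class proportions. For $p\le2$ it is zero for every fixed $r$, on scenes with a vanishing fraction of boundary pixels. The cause is a threshold law. For i.i.d.\ pixels on a $d$-dimensional grid, with densities bounded above and below, an interaction among $k$ images remains detectable under every bounded RMS error if and only if $k\le1+2/d$. We find the order of the critical displacement for all $d$ and all $k\ge2$. If instead the largest displacement in $n\times n$ images is $o(\sqrt{\log n})$, the loss is zero for every $p$ and every scene with unequal class proportions. For $p\ge3$ this order cannot be improved.
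\end{abstract}

\section{Introduction}
Many land classes can be told apart only by how they change over a season. The feature vector of a pixel is then assembled from images taken on several dates, and each image is aligned to the map separately. When the alignment is imperfect, one feature vector combines measurements of different places. This damages the joint distribution of the dates even in the middle of a field, where every label is correct.

Yan, Gong, Chen and Zhong \cite{Yan} treat mis-registration as i.i.d.\ contamination of a fraction $\epsilon$ of the training data. They show that a universally consistent classifier asymptotically loses at most $\epsilon/(1-\epsilon)$. Practitioners, however, report registration error as an RMS displacement in pixels. The authors of \cite{Yan} avoid this measure because they expect its effect to depend too much on the scene to obey a general law. They also leave open the treatment of correlated errors and the design of algorithms. We take up the question behind these three points: {\it if each image is displaced by a given number of pixels, what can still be learned, and how much accuracy must every algorithm lose?}

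Let $X_s=(X^1_s,\dots,X^p_s)$ be the values of $p$ images at the pixel $s\in\Z^d$. We assume that the pixels are independent given their labels, and that in a window of side $n$ we observe
\begin{equation}\label{eq:model}
\tilde X_s=\big(X^1_{\phi_1(s)},\dots,X^p_{\phi_p(s)}\big).
\end{equation}
The $\phi_j$ are unknown permutations of the grid, restricted only in how far they move pixels. They may depend on the data, as does the output of a registration algorithm that looks at the images. Our results concern the worst case over such permutations.

The contributions are as follows.
\begin{enumerate}
\item For i.i.d.\ pixels with densities bounded above and below, we find the order of the RMS error needed to hide an interaction among $k\ge2$ images. It stays bounded as $n\to\infty$ exactly when $k>1+2/d$. In the plane, pairwise distributions survive every bounded RMS error and higher interactions do not (Theorem~\ref{thm:order}).
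\item For two classes and $p\ge3$ planar images, the asymptotic minimax loss at RMS error $r$ is of order $\min(pr^2,1)$. The scene affects the constants only through the class proportions. For $p\le2$ the loss is zero at every fixed $r$ if the fraction of boundary pixels vanishes (Theorem~\ref{thm:rms}).
\item If the largest displacement in the plane is $o(\sqrt{\log n})$, the loss is zero for any $p$ and any scene with unequal class proportions. This holds even when every pixel is contaminated, and the order is optimal for $p\ge3$ (Theorem~\ref{thm:max}).
\end{enumerate}
The main tool is a process of local swaps that carries one product distribution to another. Its cost is controlled by the energy of a flow in $\Z^{d(k-1)}$, so the threshold $k=1+2/d$ is the boundary between recurrence and transience of random walk.

Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

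\section{Classification under mis-registration}\label{sec:main}
\subsection{The statistical framework}
The window is $\Lambda=\Lambda_n=\{0,\dots,n-1\}^d$ and has $N=n^d$ pixels. Image $j$ takes values in a Euclidean space $\cX_j$, and $\cX=\cX_1\times\dots\times\cX_p$. We call $X^j_s$ an entry of the pixel $s$.

\textbf{Definition.} A \emph{scene} is a sequence of label maps $y=y^{(n)}:\Z^d\to\{0,1\}$ for which the fraction of class $1$ in $\Lambda_n$ tends to some $\pi\in(0,1)$. We name the classes so that $\pi\le1/2$. A scene is \emph{coarse} if only $o(N)$ pixels of $\Lambda_n$ have a neighbor of the other class.

The $X_s$ are independent with $X_s\sim P_{y_s}$, where $P_0$ and $P_1$ are unknown distributions on $\cX$.

\textbf{Definition.} A \emph{mis-registration} is a tuple $\phi=(\phi_1,\dots,\phi_p)$ of random permutations of $\Z^d$, with arbitrary dependence on $(X_s)$. Let $S_j=\Lambda\cup\phi_j^{-1}(\Lambda)$, so that entries leaving the window are counted as well as those entering it. The \emph{RMS error} is at most $r$ if
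\[
\frac1N\,\E\sum_{s\in S_j}|\phi_j(s)-s|^2\le r^2\qquad\text{for each }j.
\]
The \emph{maximum error} is at most $r$ if $|\phi_j(s)-s|\le r$ for all $j$ and $s\in S_j$.

An algorithm knows the scene and the tolerance $r$, observes \eqref{eq:model} for $s\in\Lambda_n$, and returns a classifier $\tilde f_n:\cX\to\{0,1\}$. As in \cite{Yan}, it is tested on clean data. The risk is $R(f)=\pi P_1(f=0)+(1-\pi)P_0(f=1)$, and the Bayes risk is $R^*=\inf_fR(f)$.

\textbf{Definition.} For a tolerance $r$, which may depend on $n$, the \emph{minimax loss} is
\[
\Lr(r)=\inf_{(\tilde f_n)}\ \sup_{P_0,P_1}\ \limsup_{n\to\infty}\ \sup_\phi\ \big[\E R(\tilde f_n)-R^*\big],
\]
where $\phi$ has RMS error at most $r$. With the maximum error in its place we write $\Lm(r)$.

Both losses are at most $\pi$, since one can always predict the larger class.

\textbf{Notation.} Total variation distance is written TV. The constants $c,C>0$ may change from line to line. We put
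\[
\rho_m(n)=\Big(\sum_{i=1}^n i^{1-m}\Big)^{1/2}.
\]
Thus $\rho_1(n)=\sqrt n$, $\rho_2(n)\sim\sqrt{\log n}$, and $1\le\rho_m(n)\le\sqrt2$ for $m\ge3$.

\subsection{The interactions that survive}
We begin with a single class, where the question is what can be learned about the distribution of a pixel.

\begin{theorem}\label{thm:order}
Let the pixels be i.i.d.\ with law $P$ or $P'$, where $P\ne P'$ have densities bounded away from $0$ and $\infty$ with respect to a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_p$. Let $k$ be the smallest number of images whose joint law differs under $P$ and $P'$. Suppose that $k\ge2$, and put $m=d(k-1)$.
\begin{itemize}
\item[a)] If $r_n/\rho_m(n)\to0$, there is a test between $P$ and $P'$ whose error probabilities tend to zero uniformly over mis-registrations with RMS error at most $r_n$.
\item[b)] If $r_n/\rho_m(n)\to\infty$, there are mis-registrations of the $P$-field with RMS error at most $r_n$ for which the law of $(\tilde X_s)_{s\in\Lambda}$ is within TV distance $o(1)$ of $(P')^{\otimes\Lambda}$.
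\end{itemize}
\end{theorem}

\textbf{Remark.} The critical RMS error therefore has the following order.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
 & $k=2$ & $k=3$ & $k\ge4$\\ \hline
$d=1$ & $\sqrt n$ & $\sqrt{\log n}$ & $1$\\ \hline
$d=2$ & $\sqrt{\log n}$ & $1$ & $1$\\ \hline
$d\ge3$ & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
Where the entry is $1$, Lemma~\ref{lem:erase} shows that any prescribed TV distance $\gamma>0$ is reached with an RMS error that does not depend on $n$.

The proof uses two lemmas. The first allows a different law at each pixel, which is what will make it apply to every scene.

\begin{lemma}\label{lem:erase}
Let $k\ge2$, $m=d(k-1)$ and $0<\alpha\le1/2$, and let $\mu=\mu_1\otimes\dots\otimes\mu_p$ be a product probability measure. Let $X_s\sim Q_s$ be independent for $s\in\Z^d$, and let $Q'_s$, $s\in\Lambda$, be probability measures. Assume that $Q_s,Q'_s\ge2\alpha\mu$ and that
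\[
Q'_s-Q_s=\Big(\sum_{A\subset\{1,\dots,p\},\ |A|\ge k}h_{s,A}\Big)\mu\qquad(s\in\Lambda).
\]
Here $h_{s,A}$ is a bounded function of $(x^j)_{j\in A}$ whose $\mu_j$-integral in $x^j$ vanishes for each $j\in A$. Put
\[
\delta_A=\max_s\|h_{s,A}\|_\infty,\qquad \delta=\sum_A\frac{\delta_A}{|A|},\qquad \rho=\rho_m(n).
\]
Then for every integer $K\ge1$ there is a mis-registration with RMS error at most $r$, where
\[
r^2=CK^d(\delta\rho+\delta^2\rho^2),
\]
such that the law of $(\tilde X_s)_{s\in\Lambda}$ is within TV distance $Cp\delta K^{-1/2}N^{1-k/2}$ of $\bigotimes_{s\in\Lambda}Q'_s$. The constant $C$ depends only on $d$, $k$ and $\alpha$.
\end{lemma}

The idea is to interpolate between the two product laws. The derivative along the way is a sum of terms, each involving at least $k$ entries of one pixel. These entries lie in different images, so swaps can move $k-1$ of them separately. Their positions form a point of $\Z^m$, and a term becomes negligible once this point has been spread over a large region.

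\begin{proof}
\emph{Step 1: neutral pixels and swaps.} Put $Q'_s=Q_s$ outside $\Lambda$. For $0\le t\le1$ define probability measures $Q^t_s\ge\alpha\mu$ by
\[
(1-t)Q_s+tQ'_s=\alpha\mu+(1-\alpha)Q^t_s,
\]
and let $g^t_s=d\mu/dQ^t_s\le1/\alpha$. Declare each pixel \emph{neutral} independently with probability $\alpha$, and let $\cN$ be the set of neutral pixels. Given $\cN$, let $\PP_t$ be the product measure with factor $\mu$ at $s\in\cN$ and $Q^t_s$ elsewhere. Averaging $\PP_0$ and $\PP_1$ over $\cN$ gives $\bigotimes Q_s$ and $\bigotimes Q'_s$. We may thus assume that $X$ has conditional law $\PP_0$. We write $\E_t$ for integration against $\PP_t$, while $\E$ also averages over $\cN$.

Let $\iota(x)$ be the first neutral pixel among $x,x+e_1,x+2e_1,\dots$, and let $w(x)=|\iota^{-1}(\iota(x))|$. Then $|\iota(x)-x|\le w(x)-1$. The law of $w(x)$ depends only on $\alpha$ and has finite moments of all orders. In each image $j$ we use two kinds of swaps $\tau$, each with a weight $w_\tau$.
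\begin{itemize}
\item For $s\in\Lambda\setminus\cN$, the swap $(j,s)$ exchanges the entries at $s$ and $\iota(s)$. Its weight is $w(s)$.
\item For $x\in\Lambda_{3Kn}$ and $e\in\{e_1,\dots,e_d\}$, the swap $(j,x,e)$ exchanges the entries at $\iota(x)$ and $\iota(x+e)$. Its weight is $w(x)+w(x+e)$.
\end{itemize}
A swap $\tau$ moves entries by at most $w_\tau$. A pixel touched by $\tau$ is touched by at most $(2d+1)w_\tau$ swaps of the same image.

\emph{Step 2: a random path.} Let $V_0=0,V_1,\dots$ be P\'olya's urn in $\Z_{\ge0}^m$: after step $i$, coordinate $l$ is increased by one with probability $(V_{i,l}+1)/(i+m)$. By induction, $V_i$ is uniform on the $\binom{i+m-1}{m-1}$ points with coordinate sum $i$. Stop the path at an independent time $T$ that is uniform on $\{Kn,\dots,2Kn-1\}$. Let $q(v)$ be the probability that the stopped path visits $v$, and $q_*(v)$ the probability that it ends there. Then
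\begin{equation}\label{eq:urn}
\sum_vq(v)^2\le C\sum_{i=1}^{2Kn}i^{1-m}\le CK\rho^2,\qquad
\sum_vq_*(v)^2\le\max_v q_*(v)\le C(Kn)^{-m}.
\end{equation}

\emph{Step 3: currents.} Fix $\cN$ and $t$. For $s\in\Lambda\setminus\cN$, sets $B\subset A$ with $|B|=k-1<|A|$, and positions $a=(a_j)_{j\in B}$ in $\cN\cup\{s\}$, define
\[
F_{s,a}=\frac{g^t_s(X_s)}{1-\alpha}\;h_{s,A}\Big((X^j_{a_j})_{j\in B},\,(X^j_s)_{j\in A\setminus B}\Big).
\]
We suppress $A$, $B$ and $t$ in the notation. Note that $|F_{s,a}|\le2\delta_A/\alpha$.

The measure $g^t_s(X_s)\PP_t$ has the product factor $\mu$ at every pixel of $\cN\cup\{s\}$. It is therefore invariant under exchanging entries of one image among these pixels. So if $a$ and $a'$ differ only in coordinate $j$, exchanging the entries of image $j$ at $a_j$ and $a'_j$ interchanges the signed measures $F_{s,a}\PP_t$ and $F_{s,a'}\PP_t$.

Write $v\in\Z^m$ as $(v_j)_{j\in B}$ with $v_j\in\Z^d$, and put $a(s,v)=(\iota(s+v_j))_{j\in B}$. Consider the following route. Start from $a^0=(s,\dots,s)$ and replace its coordinates by $\iota(s)$ in increasing order of $j$, using the swaps $(j,s)$. This leads to $a(s,V_0)$. Then pass through $a(s,V_1),\dots,a(s,V_T)$, using the swap $(j,s+v_j,e)$ when $v_j$ increases by $e$. Let $\mathrm{Av}$ denote the average over the stopped path and over a uniformly chosen $(k-1)$-subset $B$ of $A$. With $s$ ranging over $\Lambda\setminus\cN$, define
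\[
J_\tau=\sum_{s,A}\mathrm{Av}\sum_{\text{steps }a\to a'\text{ using }\tau}(F_{s,a'}-F_{s,a}),
\qquad
H=\sum_{s,A}\mathrm{Av}\,F_{s,a(s,V_T)}.
\]
The product rule gives $\partial_t\PP_t=\sum_{s,A}F_{s,a^0}\PP_t$, and the sum along each route telescopes. Writing $\tau_\#$ for the push-forward by $\tau$, we obtain
\begin{equation}\label{eq:continuity}
\partial_t\PP_t=\Big(H-\sum_\tau J_\tau\Big)\PP_t,\qquad \tau_\#(J_\tau\PP_t)=-J_\tau\PP_t.
\end{equation}

\emph{Step 4: size of the currents.} For fixed $A$ and $B$, the functions $F_{s,a}$ are centered and pairwise orthogonal under $\PP_t$. Indeed, $F_{s,a}$ integrates to zero in $X_s$ because $A\setminus B$ is nonempty, and $F_{s',a'}$ does not involve $X_s$ when $s'\ne s$. If $s'=s$ and $a_j\ne a'_j$, then one of these two positions is neutral. Its entry in image $j$ occurs in only one of the two functions, and integrating over that entry gives zero.

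A given value of $a(s,v)$ arises from at most $\prod_{i\in B}w(s+v_i)$ points $v$. By Cauchy--Schwarz, for any finitely supported coefficients $c(s,v)$,
\begin{equation}\label{eq:orth}
\E_t\Big(\sum_{s,v}c(s,v)F_{s,a(s,v)}\Big)^2\le C\delta_A^2\sum_{s,v}c(s,v)^2\prod_{i\in B}w(s+v_i).
\end{equation}

Let $J^{A,B}_\tau$ be the current obtained from one pair $(A,B)$, before averaging over $B$. It vanishes in image $j$ unless $j\in B$. For $\tau=(j,s)$ it is bounded by $C\delta_A$. For $\tau=(j,x,e)$ it equals
\[
\sum_{(s,v):\,s+v_j=x}q(v,v')\big(F_{s,a(s,v')}-F_{s,a(s,v)}\big),
\]
where $v'$ is $v$ with $e$ added to $v_j$, and $q(v,v')\le q(v)$ is the probability that the stopped path takes this step. Apply \eqref{eq:orth} to the two halves of the sum, multiply by $w_\tau^3$, and average over $\cN$. H\"older's inequality bounds the expectation of each product of weights by a constant. Summing over the swaps of image $j$ and using \eqref{eq:urn} gives
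\[
\E\sum_{\tau\text{ in image }j}w_\tau^3\,(J^{A,B}_\tau)^2\le C\delta_A^2NK\rho^2 .
\]
The random set $B$ contains $j$ with probability at most $(k-1)/|A|$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:energy}
\E\sum_{\tau\text{ in image }j}w_\tau^3J_\tau^2\le C\delta^2NK\rho^2 .
\end{equation}
In the same way, \eqref{eq:orth} with $c(s,v)=q_*(v)$ and the bound $\sum_A\delta_A\le p\delta$ give
\begin{equation}\label{eq:residual}
(\E H^2)^{1/2}\le Cp\delta\sqrt N\,(Kn)^{-m/2}\le Cp\delta K^{-1/2}N^{1-k/2}.
\end{equation}
Both bounds are uniform in $t$.

\emph{Step 5: the permutations.} Given $\cN$, start a Markov jump process at $X$ and run it for $0\le t\le1$. It performs the swap $\tau$ at rate $J_\tau^+$. At rate $H^-$ it restarts from the probability measure proportional to $H^+\PP_t$. The rates are evaluated at the current time and state, and they are bounded for fixed $\cN$.

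By \eqref{eq:continuity}, $\tau_\#(J_\tau^+\PP_t)=J_\tau^-\PP_t$. Thus, when the current law is $\PP_t$, the swap $\tau$ contributes $-J_\tau\PP_t$ to its derivative. Since $\E_tH=0$, restarts contribute $H\PP_t$. So $\PP_t$ solves the forward equation. For bounded rates the solution is unique, and hence the process has law $\PP_t$ at time $t$.

Let $\phi_j$ be the permutation produced by the swaps performed in image $j$. If no restart occurs, then $\tilde X$ is the final state on $\Lambda$. A restart has probability at most $\int_0^1\E H^-\,dt$, so \eqref{eq:residual} proves the TV bound.

It remains to bound the displacement. Place a marker on every entry of image $j$, and let the markers follow the swaps and ignore restarts. Let $D_u$ be the total distance travelled by marker $u$, and $u(t)$ its position. Splitting $D_u$ into its compensator and a martingale gives
\[
\E D_u^2\le2\int_0^1\E\bigg[\Big(\sum_{\tau\ni u(t)}w_\tau|J_\tau|\Big)^2+\sum_{\tau\ni u(t)}w_\tau^2|J_\tau|\bigg]dt,
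\]
where the sums run over the swaps of image $j$ that touch $u(t)$. At each time every pixel holds exactly one marker. We sum over $u$ and use Cauchy--Schwarz with the last sentence of Step 1:
\[
\E\sum_{s\in\Z^d}|\phi_j(s)-s|^2\le\sum_u\E D_u^2\le C\int_0^1\E\sum_{\tau\text{ in image }j}\big(w_\tau^3J_\tau^2+w_\tau^2|J_\tau|\big)\,dt .
\]
The first term is bounded by \eqref{eq:energy}. For the second,
\[
\E\sum w_\tau^2|J_\tau|\le\Big(\E\sum w_\tau\Big)^{1/2}\Big(\E\sum w_\tau^3J_\tau^2\Big)^{1/2}\le CK^{(d+1)/2}N\delta\rho .
\]
Dividing by $N$ completes the proof.
\end{proof}

The second lemma recovers the interactions of low order.

\begin{lemma}\label{lem:recover}
Let the pixels be independent. Let $b\ge2$ and $\Omega\subset\Lambda$ be known, with $|\Omega|\ge\beta N$. Suppose that for each $x\in\Omega$ the box $x+\Lambda_b$ lies in $\Lambda$ and all its pixels have law $P$. Let $f_j:\cX_j\to[0,1]$, $j\in A$, be measurable, where $1\le|A|\le1+2/d$. Then $\int\prod_{j\in A}f_j\,dP$ has an estimator whose mean absolute error is at most
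\[
C(1+r)/\sqrt{\log b}
\]
under every mis-registration with RMS error at most $r$. If $d=1$ and $|A|=2$, then for each power of two $L<b$ there is also an estimator with mean absolute error at most $C\big((1+r)/\sqrt L+\sqrt{L/N}\big)$. The constants depend only on $d$ and $\beta$.
\end{lemma}

\begin{proof}
Put $k=|A|\le3$ and $m=d(k-1)\le2$. Let $\kappa$ be the mean of $f_j$ under $P$ if $k=1$, and the joint central moment of the $f_j$ if $k=2,3$. The target is a polynomial in these quantities for the subsets of $A$, so it suffices to estimate $\kappa$.

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi^k=1$, and with $\int\psi=0$ if $k\ge2$. For $x\in\Omega+[0,1)^d$ and $L\in\{1,2,4,\dots\}$ with $L<b$, put
\[
U_{j,L}(x)=L^{-d/2}\int\psi\Big(\frac{t-x}L\Big)f_j(X^j_{\lfloor t\rfloor})\,dt .
\]
Define $\tilde U_{j,L}$ likewise from $\tilde X$, and let $\Delta_{j,L}=\tilde U_{j,L}-U_{j,L}$. Write $\langle\cdot\rangle$ for the average over $x$. The estimator at scale $L$ is
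\[
\hat\kappa_L=L^{d(k-2)/2}\Big\langle\prod_{j\in A}\tilde U_{j,L}\Big\rangle .
\]

First consider clean data. We have $U_{j,L}(x)=L^{-d/2}\sum_sc_sf_j(X^j_s)$, with $O(L^d)$ bounded weights that satisfy $\sum c_s^k=L^d(1+O(1/L))$. For $k\ge2$ the weights sum to zero, so $U_{j,L}(x)$ is centered and each of its moments is bounded uniformly in $L$. By independence, the clean statistic has mean $\kappa+O(1/L)$. The products $\prod_jU_{j,L}(x)$ have bounded variance and are independent at sup-distance greater than $L+1$. Hence the clean statistic has variance at most $CL^{d(k-2)}L^d/N=CL^m/N$.

To control the mis-registration we use Loeper's inequality (\cite{Loeper}; see \cite[Theorem 5]{Peyre}). It states that if $u,\tilde u:\mathbb R^d\to[0,1]$ have compact support and equal integrals, then $\|\tilde u-u\|_{\dot H^{-1}}\le W_2(u,\tilde u)$, where $W_2$ is the quadratic Wasserstein distance. Apply it to
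\[
\tilde u=\sum_{s\in S_j}f_j(X^j_{\phi_j(s)})\,1_{s+[0,1)^d},\qquad
u=\sum_{s\in S_j}f_j(X^j_{\phi_j(s)})\,1_{\phi_j(s)+[0,1)^d}.
\]
On $[0,n)^d$ these are the observed and the clean values of $f_j$. Translating the unit cubes transports one to the other. So $\sigma=\tilde u-u$ satisfies $\E\int|\hat\sigma(\xi)|^2|\xi|^{-2}d\xi\le Cr^2N$. Since $\psi$ is smooth, $\sum_LL^2|\hat\psi(L\xi)|^2\le C|\xi|^{-2}$. Plancherel's identity now gives
\[
\sum_LL^{2-d}\,\E\langle\Delta_{j,L}^2\rangle\le Cr^2 .
\]
With $z_L^2=L^{d(k-2)}\sum_{j\in A}\E\langle\Delta_{j,L}^2\rangle$, this reads
\begin{equation}\label{eq:budget}
\sum_LL^{2-m}z_L^2\le Cr^2 .
\end{equation}

Expand $\prod_j(U_{j,L}+\Delta_{j,L})$. By Cauchy--Schwarz, terms with one factor $\Delta$ change $\hat\kappa_L$ by at most $Cz_L$ in mean absolute value. In terms with two or more such factors, keep two of them and bound each remaining factor by $CL^{d/2}$. These terms contribute at most $Cz_L^2$. Now clip $\hat\kappa_L$ to $[-1,1]$. Its error is then at most $2$, so the quadratic term can be absorbed:
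\[
\E|\hat\kappa_L-\kappa|\le C\big(z_L+1/L+\sqrt{L^m/N}\big).
\]
For $m\le1$, \eqref{eq:budget} gives $z_L\le Cr/\sqrt L$, which proves the second claim. For the first, average $\hat\kappa_L$ over the scales $L\le b^{1/4}$, whose number is of order $\log b$. By \eqref{eq:budget} the average of the $z_L$ is at most $Cr/\sqrt{\log b}$. The other terms average to $O(1/\log b+b^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
a) Some product of $k$ indicator functions, each of one image, has different means under $P$ and $P'$. It suffices to estimate this mean consistently. If $m\ge3$ then $r_n\to0$. The expected fraction of pixels with a displaced entry is at most $pr_n^2$, so the empirical mean works. If $m\le2$, apply Lemma~\ref{lem:recover} with $b=\lfloor n/2\rfloor$ and $\Omega=\Lambda_b$. For $m=2$ use its first bound. For $m=1$ use its second, with $1+r_n^2=o(L)$ and $L=o(n)$.

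b) Let $\sum_Ah_A$ be the Hoeffding (ANOVA) decomposition of the bounded function $d(P'-P)/d\mu$. The marginals of fewer than $k$ images agree, so $h_A=0$ for $|A|<k$. Apply Lemma~\ref{lem:erase} with $K=K_n\to\infty$ so slowly that $K_n^d\rho_m(n)^2=o(r_n^2)$.
\end{proof}

\subsection{The loss of accuracy under an RMS tolerance}
We return to two classes and a general scene.

\begin{theorem}\label{thm:rms}
Let $r>0$ be fixed.
\begin{itemize}
\item[a)] If $p>1+2/d$, then for every scene
\[
c\min(pr^2,1)\le\Lr(r)\le\min(2pr^2,\pi),
\]
where $c>0$ depends only on $d$ and $\pi$. Moreover, $\Lr(r)\to\pi$ as $r\to\infty$.
\item[b)] If $p\le1+2/d$ and the scene is coarse, then $\Lr(r)=0$.
\end{itemize}
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item The expected fraction of contaminated pixels is at most $\epsilon=pr^2$. In case a), a loss of order $\epsilon$, as in the bound of \cite{Yan}, is therefore unavoidable for every algorithm and every scene when $\epsilon\le1$.
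\item In \cite{Yan} the fraction of boundary pixels is suggested as an estimate of $\epsilon$. On a coarse scene it tends to zero, while the loss in a) does not. That estimate misses the errors between the images.
\end{enumerate}

The next lemma reduces upper bounds to estimation on finite partitions. A \emph{grid partition} of $\cX$ is a product of finite Borel partitions of the $\cX_j$. Put $\nu=\pi P_1-(1-\pi)P_0$, so that $R(f)=\pi-\nu(f=1)$.

\begin{lemma}\label{lem:plugin}
Fix a scene and a tolerance of either kind. Suppose that for each grid partition $\Pi$ there are estimators with
\[
\limsup_{n\to\infty}\ \sup_{P_0,P_1,\phi}\ \E\sum_{D\in\Pi}|\hat\nu(D)-\nu(D)|\le\varepsilon .
\]
Then there is one algorithm whose asymptotic loss is at most $\varepsilon$ for all $P_0,P_1$.
\end{lemma}

\begin{proof}
Predict $1$ on the cells where $\hat\nu(D)>0$. If $R^*_\Pi$ is the least risk of a rule that is constant on cells, then
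\[
R(\tilde f_n)-R^*\le\sum_{D\in\Pi}|\hat\nu(D)-\nu(D)|+(R^*_\Pi-R^*).
\]
Take refining grid partitions $\Pi_i$ that generate the Borel sets. By martingale convergence, $R^*_{\Pi_i}\to R^*$ for every $P_0,P_1$. Let $i=i_n\to\infty$ so slowly that the worst-case expectation of the sum is at most $\varepsilon+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rms}]
a) For the upper bound take $\hat\nu(D)=N^{-1}\sum_{s\in\Lambda}(2y_s-1)1\{\tilde X_s\in D\}$. On clean data it is uniformly consistent. Each pixel with a displaced entry changes it by at most $2/N$ in $\ell^1$, and the expected number of such pixels is at most $pr^2N$. Apply Lemma~\ref{lem:plugin}.

For the lower bound, regard $\{-1,0,1\}$ as a subset of each $\cX_j$. Let $\mu$ be uniform on $\{-1,1\}^p$, let $\omega$ be the unit mass at $0$, and put $\chi(x)=\prod_jx^j$ and $\lambda=\pi/(1-\pi)$. For $0<\theta\le1$ consider the two problems
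\begin{equation}\label{eq:parity}
P_1^\pm=(1\pm\theta\chi)\mu,\qquad P_0^\pm=\lambda(1\mp\theta\chi)\mu+(1-\lambda)\omega .
\end{equation}
On $\{-1,1\}^p$ we have $\nu^\pm=\pm2\pi\theta\chi\mu$. Hence the two excess risks of any classifier sum to at least $2\pi\theta$. Suppose that, for all large $n$, an admissible mis-registration brings the data of problem $+$ within TV distance $\gamma$ of the clean data of problem $-$. Then the two expected excess risks of any algorithm sum to at least $2\pi\theta(1-\gamma)$, and so
\begin{equation}\label{eq:twopoint}
\text{minimax loss}\ \ge\ \pi\theta(1-\gamma).
\end{equation}

Apply Lemma~\ref{lem:erase} with $Q_s=P^+_{y_s}$ and $Q'_s=P^-_{y_s}$, taking $k$ to be the least integer above $1+2/d$. Then $k\le p$, $m\ge3$ and $\rho\le\sqrt2$. Only $A=\{1,\dots,p\}$ occurs, and $\delta\le2\theta/p$.

For $\theta\le1/2$ take $\alpha=\lambda/4$ and $K=1$. The squared RMS error is at most $C\theta/p$ and $\gamma\le C\theta$, with $C=C(d,\pi)$. A small multiple of $\min(pr^2,1)$ is therefore an admissible value of $\theta$ with $\gamma\le1/2$, and \eqref{eq:twopoint} gives the lower bound. For the last assertion, fix any $\theta<1$ and $\gamma>0$, and take $\alpha=\lambda(1-\theta)/2$ and $K$ large. The required RMS error does not depend on $n$.

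b) Let $b_n\to\infty$ slowly. A box that meets both classes contains a pixel with a neighbor of the other class. So for all but $o(N)$ pixels $x\in\Lambda$, the box $x+\Lambda_{b_n}$ lies in $\Lambda$ and in one class. For large $n$, Lemma~\ref{lem:recover} applies to each class with $\beta=\pi/2$ and $A=\{1,\dots,p\}$. It estimates $P_0(D)$ and $P_1(D)$ uniformly consistently for every cell $D$ of a grid partition. Apply Lemma~\ref{lem:plugin} with $\varepsilon=0$.
\end{proof}

\subsection{The loss of accuracy under a maximum tolerance}
An RMS tolerance allows a few entries to move far. When this is ruled out, the answer changes.

\begin{theorem}\label{thm:max}
For every scene the following hold.
\begin{itemize}
\item[a)] If $\pi\ne1/2$ and $r_n=o((\log n)^{1/d})$, then $\Lm(r_n)=0$ for every $p$.
\item[b)] If $p\ge3$ and $r_n\ge C(\log n)^{1/d}$ for a sufficiently large $C=C(d,\pi)$, then $\Lm(r_n)=\pi$.
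\end{itemize}
\end{theorem}

\textbf{Remark.} The condition $\pi\ne1/2$ cannot be dropped. On a checkerboard, shifting all images by one pixel exchanges the classes.

For part a), fix a grid partition and identify each $\cX_j$ with its finite set of cells. Let $g=(g_1,\dots,g_p)$ range over the cube of functions $g_j:\cX_j\to[-1,1]$. For $i=0,1$ put
\[
M_i(g)=\int e^{\sum_jg_j(x^j)}\,dP_i(x),\qquad \Psi(g)=(1-\pi)\log M_0(g)+\pi\log M_1(g).
\]

\begin{lemma}\label{lem:factor}
If $\pi\ne1/2$, the function $\Psi$ determines $P_0$ and $P_1$ on the partition.
\end{lemma}

\begin{proof}
Each $M_i$ is a polynomial in the variables $e^{g_j(a)}$, $a\in\cX_j$, and its coefficients are the cell probabilities. It has degree at most one in each variable, is positive on the cube, and equals $1$ at $g=0$. It is therefore a product of distinct irreducible real polynomials $q$, each normalized to equal $1$ at $g=0$ and positive on the cube. Thus $\Psi=\sum_qc_q\log q$, where $c_q$ is $0$, $1-\pi$, $\pi$ or $1$ according as $q$ divides neither polynomial, only $M_0$, only $M_1$, or both. These four values are distinct, so the $c_q$ determine $M_0$ and $M_1$.

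It remains to see that the functions $\log q$ are linearly independent. Suppose that a finite sum $\sum a_q\log q$ vanishes on the cube. Differentiate in a variable that occurs in $q_0$ and clear denominators. Then $q_0$ divides $a_{q_0}(\partial q_0)\prod_{q\ne q_0}q$, which forces $a_{q_0}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
a) Let $L=\lfloor(\log N/(8p))^{1/d}\rfloor$, and place $I=\lfloor n/L\rfloor^d$ disjoint cubes $\Gamma$ of side $L$ in $\Lambda$. Let $\mathcal G_l$ be the set of cubes with exactly $l$ pixels of class $1$. Summing over the nonempty $\mathcal G_l$, put
\[
Z_\Gamma=\sum_{s\in\Gamma}\sum_jg_j(\tilde X^j_s),\qquad
\hat\Psi(g)=\frac1{IL^d}\sum_l|\mathcal G_l|\log\Big(\frac1{|\mathcal G_l|}\sum_{\Gamma\in\mathcal G_l}e^{Z_\Gamma}\Big).
\]
Since $\phi_j$ is injective, the sets $\phi_j(\Gamma)$ and $\Gamma$ differ in at most $4dr_nL^{d-1}$ pixels. The mis-registration thus changes each $Z_\Gamma$ by at most $4dpr_nL^{d-1}$, and changes $\hat\Psi$ by at most $4dpr_n/L=o(1)$.

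On clean data the variables $e^{Z_\Gamma}$, $\Gamma\in\mathcal G_l$, are independent, lie in $[N^{-1/8},N^{1/8}]$, and have mean $M_0^{L^d-l}M_1^l$. The logarithm of their average differs from the logarithm of this mean by at most $N^{1/4}|\mathcal G_l|^{-1/2}$ in expectation. The total effect on $\hat\Psi$ is at most $N^{1/4}\sqrt{(L^d+1)/I}=o(1)$. The cubes cover all but $o(N)$ pixels, and $|\log M_i|\le p$. Hence
\[
\E\int|\hat\Psi(g)-\Psi(g)|\,dg\to0\qquad\text{uniformly in }P_0,P_1,\phi .
\]
By Lemma~\ref{lem:factor}, the map from cell probabilities to $\Psi\in L^1(dg)$ is a continuous injection on a compact set. Its inverse is uniformly continuous, so the minimum distance estimator of the cell probabilities is uniformly consistent. Apply Lemma~\ref{lem:plugin}.

b) Use \eqref{eq:parity} with $\theta=1$ on three images, and make the other images constant. By \eqref{eq:twopoint}, it suffices to couple the two fields so that, with probability tending to one, an admissible mis-registration turns the first into the second on $\Lambda$.

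We use the following case of Zaitsev's theorem \cite{Zaitsev}. Fix a bounded centered law on $\mathbb R^3$ with identity covariance. Then $M$ i.i.d.\ vectors with this law can be coupled with $M$ i.i.d.\ standard Gaussian vectors so that all partial sums differ by at most $C\log M$, with probability tending to one as $M\to\infty$. Both $(1+\chi)\mu$ and $(1-\chi)\mu$ are such laws. Gluing along the Gaussian sequence couples them to each other with an error of the same order.

Choose $l$ with $2n\le2^l<4n$, and list $\Lambda_{2^l}$ as $s_1,s_2,\dots$ along a Hilbert curve that starts at the origin. Then $|s_i-s_{i'}|\le C|i-i'|^{1/d}$, and $\Lambda$ lies in the first half of the list. Give the two fields the same pixels of value $0$. Fill the other pixels of each class, in order, from a coupled pair of sequences, independently for the two classes. With probability tending to one, the following hold for each of the three images and each sign $\pm1$.
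\begin{itemize}
\item In every initial segment of the list, the numbers of occurrences of the sign in the two fields differ by at most $C_1\log n$.
\item In both fields, any $\ell=\lceil C_2\log n\rceil$ consecutive positions contain more than $C_1\log n$ occurrences of the sign.
\end{itemize}
The second property follows for large $C_2$ from a Chernoff bound and a union bound. Indeed, the entries of one image are independent and take each sign with probability at least $\lambda/2$.

In each image, pair the $i$th occurrence of a sign in one field with its $i$th occurrence in the other. Paired positions are at most $\ell$ apart. Unpaired positions lie among the last $\ell$ of the list, hence outside $\Lambda$ for large $n$. They are equally numerous in the two fields, and we pair them arbitrarily. Fix all other pixels. This defines permutations with maximum error at most $C\ell^{1/d}$ that turn the first field into the second on $\Lambda$. On the exceptional event use the identity.
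\end{proof}

\section{Related work}\label{sec:related}
The effect of mis-registration on classification and change detection was first studied empirically \cite{Swain,Townshend}. The contamination bound of \cite{Yan} is our starting point. Practical methods for learning from misaligned labels include \cite{Mnih,Guthula}. Raman and Varshney \cite{Raman} study consistent registration of several images when the transformations come from a known family. Our estimators do not try to recover the permutations.

In probability, the rates $\sqrt n$, $\sqrt{\log n}$ and $1$ in the column $k=2$ of our table are those of optimal matching \cite{AKT,AST}. For one stationary point process, the relation between transport cost and the variance of counts is studied in \cite{DFHL,LRY,HL,LK}. In particular, Dereudre et al.\ \cite{DFHL} show that square-integrable displacements of a lattice preserve hyperuniformity for $d\le2$ but not for $d\ge3$. These results concern second-order structure. Theorem~\ref{thm:order} treats all orders, and its converse part reproduces the whole joint law in total variation.

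Several ingredients of the proofs are borrowed. Interpolating two laws and solving a continuity equation is Moser's method \cite{Moser}, used for matching in \cite{AST}. That the $H_{-1}$ norm of a local function under swap dynamics is governed by its degree and the dimension is familiar from exclusion processes \cite{KV,SX}. The urn flow is due to Levin and Peres \cite{LP}. Recovering a distribution from perturbed partial sums through exponential moments goes back to the stochastic geyser problem \cite{Bartfai,ER}, whose logarithmic threshold is matched by strong approximation \cite{KMT,Zaitsev}. Theorem~\ref{thm:max} adapts these two ideas, and Lemma~\ref{lem:factor} separates the classes on an arbitrary scene.

In statistics, correlations between sums are a known source of information about a sample whose pairing is lost \cite{DG,JWX}. The closest learning guarantee we know is the following consequence of Theorem 1 of Chen, Gentile, Kaplan and Koren.

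\begin{theorem}[\cite{CGKK}]
Suppose that the inputs and binary labels of $N$ i.i.d.\ examples are linked by an unknown perfect matching of a known bipartite graph with $E$ edges. Suppose that the graph and the matching are chosen independently of the sample. Then, at any fixed confidence level, a class of VC dimension $v\ge1$ can be learned with excess risk $O(\sqrt{vE}/N)$ relative to its best member.
\end{theorem}

Our results differ from this one in three ways.
\begin{itemize}
\item[(1)] In \cite{CGKK} the feature vectors are intact, and learning reduces to estimating covariances. Here the feature vectors are broken apart. Interactions of all orders then matter, and Theorem~\ref{thm:order} decides which of them can be learned.
\item[(2)] Our permutations may depend on the data. It is shown in \cite{CGKK} that learning can fail when the graph depends on the sample. On a grid, Theorems~\ref{thm:rms} and~\ref{thm:max} give thresholds between success and failure for data-dependent displacements.
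\item[(3)] The bound of \cite{CGKK} holds for finite samples and gives much faster rates where it applies. Our classification results are asymptotic. They compare with the Bayes risk and need no restriction on VC dimension.
\end{itemize}

\section{Examples}\label{sec:examples}
The following examples are analytic; we report no simulations.

\subsection{Change detection}
Take $d=p=2$, $\pi=1/2$ and $\theta=1$ in \eqref{eq:parity}, so that the label records whether two dates agree. Shift the second image by one pixel. Each observed feature vector is then uniform on $\{-1,1\}^2$ in both classes, so a single training example says nothing about the rule. On a coarse scene, Theorem~\ref{thm:rms}b) still gives risk tending to zero. Now let the label be a noisy parity of three dates, with $\theta<1$. By the proof of Theorem~\ref{thm:rms}a), a bounded RMS error makes this rule asymptotically indistinguishable from its opposite, even on a scene of just two fields.

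\subsection{Gaussian classes}
Let the scene be planar and coarse, let $r$ be fixed, and let $P_0,P_1$ be nondegenerate Gaussian laws on any number of dates. Their means and covariances involve at most two images at a time. Lemma~\ref{lem:recover} estimates them consistently, once the coordinates are truncated at a slowly growing level and rescaled. By Scheff\'e's lemma, the plug-in quadratic rule has expected risk tending to $R^*$. A modelling assumption can thus replace the higher interactions that the data no longer determine.

\subsection{Independent labels}
Suppose, as in \cite{Yan}, that the pairs $(X_s,Y_s)$ are i.i.d., and let the label map be one more image that may be displaced. If $pd\le2$, then $p+1\le1+2/d$. Lemma~\ref{lem:recover} and the proof of Lemma~\ref{lem:plugin} then give universal consistency at every fixed RMS error. If $pd\ge3$, apply Lemma~\ref{lem:erase} to the laws $(1\pm\theta\chi)\mu$ on $p+1$ coordinates, with $\theta$ small. It shows that no algorithm is universally consistent at any $r>0$. In this model, universal consistency is possible exactly when simple random walk on $\Z^{pd}$ is recurrent.

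\section{Conclusion and discussion}\label{sec:conclusion}
Under worst-case permutations, there is a general relation between registration error in pixels and classification loss. For three or more planar images, the minimax loss is of order $\min(pr^2,1)$ whatever the layout of the classes, because interactions beyond pairs can be erased at bounded RMS cost. A bound on the largest displacement removes this loss when the class proportions are unequal. The two ways of reporting registration accuracy therefore certify very different things.

The model has limitations. Permutations do not describe interpolation or changes of scale, and an RMS error below one means that some entries move by whole pixels. The permutations in our lower bounds are irregular and use the data; we do not claim that smooth or data-independent distortions do the same harm. Pixels are assumed independent given the labels. The estimators establish what is possible in the limit, and their guarantees improve too slowly to recommend them as they stand. It remains open to find the exact constant in Theorem~\ref{thm:rms}a) and to extend Lemma~\ref{lem:erase} to Markov random fields.

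\end{document}
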